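\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ds}{d_{\mathrm{sym}}}

\title[A Gaussian Form of Taneja's Inequalities]{A Gaussian Form of Taneja's Inequalities for Symmetric Infinitely Divisible Pairs, and the Normal Approximation of Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Taneja arranged six symmetric divergence measures in one chain of linear inequalities and studied their differences. We express each of these measures, and also total variation, by the signal-to-noise ratio of the Gaussian pair on which it takes the same value. For every symmetric infinitely divisible pair of distributions, the seven ratios are shown to form a chain, and two finite members are equal only if the pair is Gaussian. Taneja's chain is the infinitesimal case. This gives a fourth moment theorem for products of uniformly negligible factors with a nondegenerate Hellinger limit: any two of the four bounded measures, evaluated on $(P\otimes Q,Q\otimes P)$, decide whether the log-likelihood ratio is asymptotically normal. We also treat finite products whose summed Hellinger discrimination stays between two positive constants. For these, the sum of Taneja's differences over the factors is the exact order of the largest error in the Gaussian approximation of symmetric $f$-divergences with values in $[0,1]$.
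\end{abstract}

\maketitle

\section{Introduction}

Let $P$ and $Q$ be probability measures on one space, with densities $p$ and $q$ relative to a measure that we omit from the notation. We call $E=(P,Q)$ a \textit{pair}. Seven measures of its divergence will be considered.

\medskip
\textbf{$\bullet$ Total Variation and Triangular Discrimination}
\[
V(E)=\frac12\int|p-q|,\qquad \Delta(E)=\int\frac{(p-q)^2}{p+q}.
\]

\textbf{$\bullet$ Jensen--Shannon Divergence}
\[
I(E)=\frac12\int\Big(p\ln\frac{2p}{p+q}+q\ln\frac{2q}{p+q}\Big).
\]

\textbf{$\bullet$ Hellinger Discrimination and J-Divergence}
\[
h(E)=\frac12\int(\sqrt p-\sqrt q)^2,\qquad J(E)=\int(p-q)\ln\frac pq .
\]

\textbf{$\bullet$ Arithmetic-Geometric and Symmetric Chi-square Divergences}
\[
T(E)=\int\frac{p+q}2\ln\frac{p+q}{2\sqrt{pq}},\qquad
\Psi(E)=\int\frac{(p-q)^2(p+q)}{pq}.
\]

\medskip
One has $J=4(I+T)$. Taneja \cite{tan1} proved that
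\begin{equation}\label{taneja}
\tfrac14\Delta\le I\le h\le\tfrac18J\le T\le\tfrac1{16}\Psi,
\end{equation}
and compared the differences of these measures. For instance,
\begin{equation}\label{diffs}
h-I\le h-\tfrac14\Delta\le3(h-I).
\end{equation}
These inequalities hold between the integrands, and hence for all pairs. Longer chains appear in \cite{tan2}. Harremo\"es and Vajda \cite{hv} and Guntuboyina, Saha and Schiebinger \cite{gss} reduced the sharp inequalities for arbitrary pairs to problems on a few points.

In statistics a pair often results from many weak independent observations. We ask which inequalities hold for such pairs, and what the differences in \eqref{diffs} then measure. For $s\ge0$ let $N_s$ be the pair of normal laws with variance $1$ and means $\pm\sqrt{2s}$. For each of the seven measures $M$, the function $g_M(s)=M(N_s)$ increases strictly from $0$ to the supremum of $M$. The \textit{Gaussian scale} of $M$ is
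\[
s_M(E)=g_M^{-1}(M(E))\in[0,\infty].
\]
For example, $V=\erf\sqrt{s_V}$, $s_h=-\ln(1-h)$, $s_J=J/8$ and $s_\Psi=\frac18\ln(1+\Psi/2)$.

A pair is \textit{symmetric} if $p/q$ under $P$ has the same law as $q/p$ under $Q$. It is \textit{infinitely divisible} if it is not mutually singular and is a limit of products of uniformly negligible pairs (see Section 2). Our main result, Theorem \ref{chain}, says that a pair with both properties satisfies
\begin{equation}\label{main}
s_V\le s_\Delta\le s_I\le s_h\le s_J\le s_T\le s_\Psi,
\end{equation}
and that equality of two finite members forces it to be Gaussian. A symmetric pair is a binary-input symmetric channel, with capacity $I$, minimum mean square error $1-\Delta/2$ and error probability $(1-V)/2$. So among infinitely divisible symmetric channels of a given capacity, the Gaussian channel minimizes both errors. The first two inequalities in \eqref{main} are the difficult ones, because neither side is additive over independent observations.

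Three further results concern the differences. Theorem \ref{fourth} is a criterion for asymptotic normality of products of negligible factors, in terms of any two of $V,\Delta,I,h$. Theorem \ref{reverse} treats symmetric infinitely divisible pairs with $s_h\ge1$ and small $s_h-s_I$. It shows that this difference is the order of the relative error in the Gaussian formula for the error probability. Theorem \ref{product} applies to any finite product of pairs $E_k$ with $\tau=\sum_kh(E_k)>0$. A particular case is
\begin{equation}\label{tv}
\Big|V\Big(\bigotimes_kE_k\Big)-\erf\sqrt\tau\Big|\le C(1+\tau^{-3/2})\sum_k\big[h(E_k)-I(E_k)\big],
\end{equation}
with an absolute constant $C$. The same bound holds for all symmetric $f$-divergences with values in $[0,1]$. For their supremum it can be reversed when $\tau$ is bounded away from $0$ and $\infty$.

Infinitely divisible experiments are due to Le Cam \cite{lc}; see also \cite{jms}. The classical criteria for a Gaussian limit use the Lindeberg condition or Hellinger integrals of several orders \cite{lc,js}. To our knowledge, neither the chain \eqref{main} nor a criterion through $V$, $\Delta$ or $I$ has been given. The model for such a criterion is the fourth moment theorem of Nualart and Peccati \cite{nup}, which has an optimal quantitative form \cite{nop} and a version for infinitely divisible laws \cite{ari}.

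For $n$ observations, the usual rate of Gaussian approximation of an experiment is $n^{-1/2}$; see \cite{mam}. Dong, Roth and Su \cite{drs} obtained this rate for symmetric factors, and the rate $1/n$ for identical binary symmetric factors. Theorem \ref{product} gives the rate $1/n$ under the much weaker assumptions of Section 6(v). Its proof uses the Fourier method of Esseen \cite{ess}. Expansions for smooth test functions are in \cite{gh}, and the idea of reversing such a bound goes back to Hall and Barbour \cite{hb}. Bounds on the total variation of a product through that of its factors are studied in \cite{kon}.

The letters $c$, $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise, as are the constants in $O(\cdot)$ and $\asymp$.

\section{Hellinger Transform and Infinitely Divisible Pairs}

Put $\theta=\frac12\ln(p/q)\in[-\infty,\infty]$. Let $\nu_E$ and $m_E$ be the images under $\theta$ of the measures with densities $\sqrt{pq}$ and $\frac12(\sqrt p-\sqrt q)^2$. Thus $\nu_E$ is carried by $\mathbb R$, and $dm_E=(\cosh\theta-1)\,d\nu_E$ there. The \textit{Hellinger transform} is
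\[
H_E(\omega)=\int e^{i\omega\theta}\,d\nu_E,\qquad\omega\in\mathbb R .
\]
It is multiplicative over products, and $H_E(0)=1-h(E)$. The laws of $\theta$ under $P$ and $Q$ are $e^{\theta}\nu_E$ and $e^{-\theta}\nu_E$, completed by atoms at $+\infty$ and $-\infty$ respectively. Hence $H_E$ determines all seven measures, and $E$ is symmetric exactly when $H_E$ is real. The pair
\[
E^*=(P\otimes Q,\,Q\otimes P)
\]
has transform $|H_E|^2$ and is always symmetric. The transform of $N_s$ is
\[
G_s(\omega)=e^{-s(1+\omega^2)},
\]
and we call $E$ \textit{Gaussian} if $H_E=G_s$ for some $s\ge0$.

The next three representations are known from the theory of Hilbertian metrics and kernels \cite{fug,vz}. Throughout, $w(\omega)=\sech(\pi\omega/2)$, so that
\begin{equation}\label{sech}
\int_0^\infty\cos(\omega y)\,w\,d\omega=\sech y,\qquad
\int_0^\infty\cos(\omega y)(1+\omega^2)\,w\,d\omega=2\sech^3y .
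\end{equation}

\begin{example} (Total variation). As $\min(p,q)=\sqrt{pq}\,e^{-|\theta|}$,
\begin{equation}\label{FV}
1-V(E)=\frac2\pi\int_0^\infty\frac{\re H_E}{1+\omega^2}\,d\omega .
\end{equation}
\end{example}

\begin{example} (Triangular discrimination). As $2pq/(p+q)=\sqrt{pq}\sech\theta$,
\begin{equation}\label{FD}
1-\tfrac12\Delta(E)=\int_0^\infty(\re H_E)\,w\,d\omega .
\end{equation}
\end{example}

\begin{example} (Jensen--Shannon divergence). We have $\ln2-I(E)=\int U\,d\nu_E$, where
\begin{equation}\label{U}
U(\theta)=\cosh\theta\ln(2\cosh\theta)-\theta\sinh\theta=\int_0^\infty\frac{\cos(\omega\theta)\,w}{1+\omega^2}\,d\omega .
\end{equation}
The two expressions agree because both are bounded solutions of $U-U''=\sech\theta$. Therefore
\begin{equation}\label{FI}
\ln2-I(E)=\int_0^\infty\frac{(\re H_E)\,w}{1+\omega^2}\,d\omega .
\end{equation}
\end{example}

These formulas show that $g_V,g_\Delta,g_I$ increase strictly and that $g_I'\le1$. Hence $g_T(s)=2s-g_I(s)$ also increases strictly.

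Now define
\[
F(\theta,z)=\cosh\theta+z\sinh\theta-e^{z\theta},\qquad
K(\theta,\omega)=\frac{F(\theta,i\omega)}{\cosh\theta-1}.
\]
With $K(0,\omega)=1+\omega^2$ and $K(\pm\infty,\omega)=1\pm i\omega$, the function $K(\cdot,\omega)$ is continuous on $[-\infty,\infty]$. For a finite measure $m$ on this interval put
\[
\tau=\int dm,\qquad\gamma=\frac12\int(1-\sech\theta)\,dm,\qquad\kappa=\int\tanh\theta\,dm,
\]
and define $\varphi_m$ and the real functions $u,v$ by
\[
\varphi_m(\omega)=\int K(\theta,\omega)\,dm=\tau(1+\omega^2)-u(\omega)+iv(\omega).
\]
We have
\begin{equation}\label{basic}
\gamma\asymp\int\min(\theta^2,1)\,dm,\qquad\gamma\le\tau/2,\qquad\kappa^2\le4\tau\gamma,
\end{equation}
the last by the Cauchy--Schwarz inequality and $\tanh^2\theta\le2(1-\sech\theta)$.

\begin{proposition}\label{est}
If $|\theta|\le1$ and $|\re z|\le1$, then $|F(\theta,z)|\le C|1-z^2|\theta^2$ and
\begin{equation}\label{local}
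F(\theta,z)=(1-z^2)\Big[(\cosh\theta-1)\Big(1+\frac z3\tanh\theta\Big)+O\big((1+|z|^2)\theta^4\big)\Big].
\end{equation}
For every $m$ we have $|\varphi_m(\omega)|\le C\tau(1+\omega^2)$ and, with absolute constants $c_1,C_1>0$,
\begin{gather}
c_1\gamma\omega^2\le u(\omega)\le C_1\gamma\omega^2(1+\omega^2),\label{u}\\
v(\omega)=\tfrac13\kappa\omega(1+\omega^2)+O\big(\gamma(1+\omega^2)^2\big).\label{v}
\end{gather}
\end{proposition}

\begin{proof}
As a function of $\theta$, $F$ solves $F''-F=(1-z^2)e^{z\theta}$ with zero initial data. So
\[
F(\theta,z)=(1-z^2)\int_0^\theta\sinh(\theta-t)\,e^{zt}\,dt,
\]
which gives the first bound. For \eqref{local}, insert $e^{zt}=1+zt+O(|z|^2t^2)$ and use $\sinh\theta-\theta=\frac13(\cosh\theta-1)\tanh\theta+O(\theta^4)$. For $|\theta|>1$ we have $|K|\le C(1+|\omega|)$. The bound on $\varphi_m$ and \eqref{v} now follow from \eqref{basic}. Finally,
\[
u(\omega)=\int\Big[\omega^2-\frac{1-\cos\omega\theta}{\cosh\theta-1}\Big]dm .
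\]
Let $\beta=\theta^2/(2\cosh\theta-2)$, so that $1-\beta\asymp\min(\theta^2,1)$. The integrand is at least $\omega^2(1-\beta)$. It is at most $\omega^2$, and at most $\omega^2(1-\beta)+\omega^4\theta^2/12$. This proves \eqref{u}.
\end{proof}

For any pair, $\int(p-q)=0$ gives $1-H_E=\varphi_{m_E}$. To a finite product $E=\bigotimes_kE_k$ we attach the measure $m=\sum_km_{E_k}$ and the number $\varepsilon=\sum_kh(E_k)^2$. Then
\begin{equation}\label{params}
\begin{gathered}
\tau=\sum_kh(E_k),\qquad
\kappa=\sum_k\int\frac{(\sqrt{p_k}-\sqrt{q_k})^2(p_k-q_k)}{2(p_k+q_k)},\\
\gamma=\sum_k\int\frac{(\sqrt{p_k}-\sqrt{q_k})^4}{4(p_k+q_k)}=\sum_k\Big[h(E_k)-\frac14\Delta(E_k)\Big].
\end{gathered}
\end{equation}
Thus $\gamma$ is a sum of Taneja's differences. The Cauchy--Schwarz inequality gives $\varepsilon\le2\gamma$. Since $|H_{E_k}|\le1$, and $|1-\zeta-e^{-\zeta}|\le|\zeta|^2/2$ for $\re\zeta\ge0$, we also have
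\begin{equation}\label{acc}
|H_E(\omega)-e^{-\varphi_m(\omega)}|\le C\varepsilon(1+\omega^2)^2 .
\end{equation}

A \textit{null array} is a sequence of finite products $E^{(n)}=\bigotimes_kE_{n,k}$ with $\max_kh(E_{n,k})\to0$. We call $E$ \textit{infinitely divisible} if $h(E)<1$ and $H_{E^{(n)}}\to H_E$ pointwise for some null array. This holds whenever $h(E)<1$ and, for every $n$, $H_E$ is the $n$-th power of a Hellinger transform. So Gaussian pairs and pairs of Poisson processes with finite intensities are infinitely divisible. If $E$ is infinitely divisible, so is $E^*$.

We need the following form of a classical theorem.

\begin{theorem}\label{canon} (Le Cam \cite{lc}).
Every null array with bounded $\tau_n$ has a subsequence along which the measures $m_n$ converge weakly to some $m$, and $H_{E^{(n)}}$ converges to $e^{-\varphi_m}=H_E$ for some pair $E$. Along this subsequence, the law of $\theta$ under $P^{(n)}$ converges weakly on $[-\infty,\infty]$ to its law under $P$. In particular, every infinitely divisible pair has a transform of the form $e^{-\varphi_m}$.
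\end{theorem}

\begin{proof}
Let $\mu_n$ be the law of $\theta$ under $(P^{(n)}+Q^{(n)})/2$. By compactness we may assume $m_n\to m$ and $\mu_n\to\mu$. Then $\int\tanh\theta\,d\mu=0$, and we let $E$ consist of the measures $(1\pm\tanh\theta)\mu$. The laws $(1+\tanh\theta)\mu_n$ converge, and $H_{E^{(n)}}=\int e^{i\omega\theta}\sech\theta\,d\mu_n\to H_E$. Since $\varepsilon_n\to0$, \eqref{acc} gives $H_E=e^{-\varphi_m}$. The last assertion follows because $\tau_n\le-\ln H_{E^{(n)}}(0)$.
\end{proof}

For such a pair $s_h=\tau$ and $|H_E|=G_\tau e^{u}$. By \eqref{u}, it is Gaussian if and only if $\gamma=0$, that is, if and only if $m$ is carried by $\{0\}$.

\section{Inequalities Among the Gaussian Scales}

\begin{theorem}\label{chain}
Every symmetric infinitely divisible pair $E$ satisfies
\[
s_V\le s_\Delta\le s_I\le s_h\le s_J\le s_T\le s_\Psi,
\]
and the first four members are finite. If $E$ is Gaussian, all seven are equal. Otherwise every inequality with a finite left member is strict.
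\end{theorem}

We divide the proof into six propositions. The Gaussian case is clear. In Propositions \ref{pIh}--\ref{pTP} we therefore take $E$ symmetric, infinitely divisible and not Gaussian, with $m$ as in Theorem \ref{canon}. Its transform $H$ is real, continuous and without zeros, and so it is positive. Hence
\[
H(\omega)=e^{-(1+\omega^2)a(\omega)},\qquad a(\omega)=\int a_\theta(\omega)\,dm,
\]
where
\[
a_\theta(\omega)=\frac{\cosh\theta-\cos\omega\theta}{(1+\omega^2)(\cosh\theta-1)},\qquad a_0=1,\qquad a_{\pm\infty}=\frac1{1+\omega^2}.
\]

The plan for the first two inequalities is to show that $H$ crosses $G_{s_\Delta}$ exactly once on $(0,\infty)$. The function $a$ can oscillate, so we must locate the level $s_\Delta$ above the oscillations.

\begin{proposition}\label{pa}
Let $0<|\theta|\le\infty$. Then $a_\theta$ decreases strictly on $[0,2]$, and
\[
a_\theta(\omega)\le a_\theta(2)<\tfrac12(1+\sech\theta)\qquad\text{for all }\omega\ge2 .
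\]
\end{proposition}

\begin{proof}
The case $|\theta|=\infty$ is immediate, so let $0<\theta<\infty$. For $\omega>0$ and $x=\omega\theta$, the derivative $a_\theta'(\omega)$ has the sign of
\[
\Big[\frac{\theta\sin x}{\omega}-2(\cosh\theta-1)\Big]+\big[x\sin x-2(1-\cos x)\big].
\]
The first bracket is at most $-\theta^4/12$. The second equals $4\sin\frac x2\,(\frac x2\cos\frac x2-\sin\frac x2)$, which is nonpositive for $x\le2\pi$. So $a_\theta$ decreases strictly on $[0,2\pi/\theta]$. If $\omega\le2$ and $x>2\pi$, then $\theta>\pi$. The sum of the brackets is then at most $2\theta-\theta^4/12$, which is negative as $\pi^3>24$. This proves the first assertion.

Let $\omega\ge2$. If $\theta\le\pi/2$, then $a_\theta$ decreases on $[2,\pi/\theta]$. Also $a_\theta(\omega)\le a_\theta(\pi/\theta)$ for $\omega\ge\pi/\theta$, since the numerator is largest at $\pi/\theta$. Thus $a_\theta(\omega)\le a_\theta(2)$.

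If $\theta>\pi/2$, then $B=\cosh\theta-\cos2\theta$ is at least $5\theta/4$. Indeed, $B\ge1+\theta^2/2\ge\sqrt2\,\theta$ for $\theta\le3\pi/4$, and $B\ge\theta^2/2+\theta^4/24\ge4\theta/3$ for $\theta\ge2$. It follows that
\[
\cosh\theta-\cos\omega\theta\le B+\theta(\omega-2)\le B\,\frac{5+4(\omega-2)}5\le B\,\frac{1+\omega^2}5,
\]
and again $a_\theta(\omega)\le a_\theta(2)$.

The last inequality of the proposition is equivalent to
\[
3\cosh\theta+2\cos2\theta-5\sech\theta>0 .
\]
For $\theta^2\ge2$ this holds because $\cosh\theta>2$. For $\theta^2\le2$ use the bounds
\begin{gather*}
\cosh\theta\ge1+\tfrac12\theta^2+\tfrac1{24}\theta^4,\qquad
\cos2\theta\ge1-2\theta^2+\tfrac23\theta^4-\tfrac4{45}\theta^6,\\
\sech\theta\le1-\tfrac12\theta^2+\tfrac5{24}\theta^4 .
\end{gather*}
The third comes from \eqref{sech} and $\cos x\le1-x^2/2+x^4/24$. Together they bound the left side from below by $\frac5{12}\theta^4-\frac8{45}\theta^6>0$.
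\end{proof}

\begin{proposition}\label{pIh}
Each of $s_V$, $s_\Delta$, $s_I$ is smaller than $s_h$.
\end{proposition}

\begin{proof}
By \eqref{u}, $H>G_\tau$ on $(0,\infty)$. Apply \eqref{FV}, \eqref{FD} and \eqref{FI}.
\end{proof}

\begin{proposition}\label{plevel}
Let $\delta=\frac12\int(1+\sech\theta)\,dm$. Then $\delta\le s_\Delta$.
\end{proposition}

\begin{proof}
For real $\theta$ and $y$, \eqref{sech} gives
\begin{align*}
\int_0^\infty\cos(\omega y)(\cosh\theta-\cos\omega\theta)\,w\,d\omega
&=\frac{\cosh\theta}{\cosh y}-\frac{\sech(y+\theta)+\sech(y-\theta)}2\\
&=\frac{\cosh\theta\sinh^2\theta}{\cosh y\,(\cosh^2y+\sinh^2\theta)}\\
&\ge\frac{\sinh^2\theta}{\cosh\theta}\sech^3y,
\end{align*}
because $\cosh^2y+\sinh^2\theta\le\cosh^2y\cosh^2\theta$. Division by $\cosh\theta-1$ yields
\[
\int_0^\infty\cos(\omega y)(1+\omega^2)\,a_\theta\,w\,d\omega\ge(1+\sech\theta)\sech^3y .
\]
By \eqref{sech} this also holds for $\theta=0,\pm\infty$. Put $D(\omega)=(1+\omega^2)(a(\omega)-\delta)$. Integrating with respect to $m$ and using the second formula in \eqref{sech}, we find $\int_0^\infty\cos(\omega y)Dw\,d\omega\ge0$ for every $y$.

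Now $G_\delta-H=H(e^D-1)\ge HD$ and $H(\omega)=\int\cos(\omega y)\,d\nu_E(y)$. Hence
\[
\int_0^\infty(G_\delta-H)\,w\,d\omega\ge\int\!\!\int_0^\infty\cos(\omega y)Dw\,d\omega\,d\nu_E(y)\ge0 .
\]
Fubini's theorem applies because $|D|\le\tau(1+\omega^2)$. By \eqref{FD}, $g_\Delta(\delta)\le\Delta(E)$.
\end{proof}

\begin{proposition}\label{pcross}
We have $s_V<s_\Delta<s_I$.
\end{proposition}

\begin{proof}
Write $s=s_\Delta$. By Proposition \ref{pa}, $a$ decreases strictly on $[0,2]$ and does not exceed $a(2)$ afterwards. The three preceding propositions give
\[
a(2)<\delta\le s<\tau=a(0).
\]
So there is $\omega_0\in(0,2)$ such that $H-G_s$ is negative on $[0,\omega_0)$ and positive on $(\omega_0,\infty)$. By \eqref{FD}, $\int_0^\infty(H-G_s)w\,d\omega=0$. For strictly increasing $\rho$ with $\rho w$ integrable, we conclude that
\[
\int_0^\infty(H-G_s)\,\rho\,w\,d\omega=\int_0^\infty(H-G_s)\big(\rho-\rho(\omega_0)\big)w\,d\omega>0 .
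\]
Taking $\rho=-1/(1+\omega^2)$ and using \eqref{FI}, we get $I(E)>g_I(s)$. Taking
\[
\rho(\omega)=\frac{\cosh(\pi\omega/2)}{1+\omega^2}=\prod_{j\ge1}\Big(1+\frac{\omega^2}{(2j+1)^2}\Big)
\]
and using \eqref{FV}, we get $V(E)<g_V(s)$.
\end{proof}

For the upper part of the chain we use the functions
\[
r_J=\frac{\theta\sinh\theta}{2(\cosh\theta-1)},\quad
r_T=\frac{\cosh\theta\ln\cosh\theta}{\cosh\theta-1},\quad
r_\Psi=\frac{\cosh\theta\sinh^2\theta}{2(\cosh\theta-1)},
\]
all equal to $1$ at $\theta=0$. For real $\theta\ne0$ we have $r_J=\frac\theta2\coth\frac\theta2>1$, and $r_T<r_\Psi$ because $\ln(1+\sinh^2\theta)<\sinh^2\theta$. These are two of the pointwise inequalities behind \eqref{taneja}.

\begin{proposition}\label{pJ}
We have $s_h<s_J\le s_T$, and $s_J<s_T$ if $s_J$ is finite.
\end{proposition}

\begin{proof}
The probability measure $e^\tau\nu_E$ has the characteristic function
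\[
\exp\Big(-\int_{\mathbb R}\frac{1-\cos\omega\theta}{\cosh\theta-1}\,dm\Big),
\]
which is of L\'evy--Khintchine form. The formula for the exponential moments of an infinitely divisible law \cite[Theorem 25.17]{sato} gives, for real $t$,
\[
\int\cosh(t\theta)\,d\nu_E=\exp\Big(-\tau+\int_{\mathbb R}\frac{\cosh t\theta-1}{\cosh\theta-1}\,dm\Big),
\]
where both sides may be infinite. At $t=1$ this says $P(\theta<\infty)=e^{-m(\{\pm\infty\})}$. So if $m$ charges $\{\pm\infty\}$, then $J=T=\Psi=\infty$ and we are done.

Otherwise $J=4\int\theta\sinh\theta\,d\nu_E$ and $1+\Psi/2=\int\cosh3\theta\,d\nu_E$. Take the left derivative at $t=1$, by monotone convergence, and the value at $t=3$. We obtain
\begin{equation}\label{add}
s_J=\int r_J\,dm,\qquad s_\Psi=\int r_\Psi\,dm .
\end{equation}
Hence $s_J>\tau=s_h$. If $J=\infty$, then $T=\infty$. If $J<\infty$, then $s_I<s_J$ gives
\[
T=2s_J-g_I(s_I)>2s_J-g_I(s_J)=g_T(s_J).\qedhere
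\]
\end{proof}

\begin{proposition}\label{pTP}
We have $s_T\le s_\Psi$, strictly if $s_T$ is finite.
\end{proposition}

\begin{proof}
We may assume that $s=s_\Psi$ is finite. Then $J<\infty$, \eqref{add} holds, and $a\le\tau\le s$ since $r_\Psi\ge1$. By \eqref{U}, $\int_0^\infty a_\theta w\,d\omega=2r_J-r_T$. As $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,
\[
g_I(s)-I=\int_0^\infty\frac{(H-G_s)\,w}{1+\omega^2}\,d\omega\le\int_0^\infty(s-a)\,w\,d\omega=s-2s_J+\int r_T\,dm .
\]
The last integral is smaller than $s$. Therefore $T=2s_J-I<2s-g_I(s)=g_T(s)$.
\end{proof}

Propositions \ref{pIh} and \ref{pcross}--\ref{pTP} prove Theorem \ref{chain}. Its equality case gives the following criterion, in which no symmetry is assumed.

\begin{theorem}\label{fourth}
Let $E^{(n)}$ be a null array with $\tau_n\to\tau\in(0,\infty)$, and let $M$, $M'$ be two different measures among $V,\Delta,I,h$. The following are equivalent:
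\begin{itemize}
\item[(a)] under $P^{(n)}$, the law of $\ln(p^{(n)}/q^{(n)})$ tends to the normal law with mean $4\tau$ and variance $8\tau$;
\item[(b)] $s_M(E^{(n)*})-s_{M'}(E^{(n)*})\to0$;
\item[(c)] $\sum_k[h(E_{n,k})-I(E_{n,k})]\to0$.
\end{itemize}
If every $E^{(n)}$ is symmetric, it may replace $E^{(n)*}$ in (b).
\end{theorem}

\begin{proof}
It is enough to prove the equivalence along a subsequence as in Theorem \ref{canon}, with limits $m$ and $E$. There (a) means that $E$ is Gaussian. By \eqref{diffs} and \eqref{params}, (c) means that $\gamma=0$ for $m$, which is the same condition.

By dominated convergence in \eqref{FV}, \eqref{FD} and \eqref{FI}, and since $h=1-H(0)$, the four scales of $E^{(n)*}$ tend to those of $E^*$, which are finite. By Theorem \ref{chain}, (b) thus means that $E^*$ is Gaussian. Its transform is $G_{2\tau}e^{2u}$, so this again means $\gamma=0$. In the symmetric case apply Theorem \ref{chain} to $E$ itself.
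\end{proof}

\section{Differences of the Gaussian Scales}

In \eqref{diffs} a larger difference is bounded by a smaller one. The next theorem does this on the Gaussian scale and includes total variation. Its constants do not depend on how small the error probability is.

\begin{theorem}\label{reverse}
There are absolute constants $c,C>0$ such that every symmetric infinitely divisible pair with $s_h\ge1$ and $s_h-s_I\le c$ satisfies
\[
s_h-s_I\le s_h-s_\Delta\le s_h-s_V\le\ln\frac{1-V}{1-\erf\sqrt{s_h}}\le C(s_h-s_I).
\]
\end{theorem}

High frequencies will be controlled by a standard property of positive definite functions, in the spirit of \cite{ess}.

\begin{proposition}\label{tail}
If $b\ge0$ is the Fourier transform of a finite positive measure and $\Omega>0$, then
\[
\int_\Omega^\infty\frac{b(\xi)}{\xi^2}\,d\xi\le\frac4{\Omega^2}\int_{-\Omega}^\Omega b(\xi)\,d\xi .
\]
\end{proposition}

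\begin{proof}
The function $\lambda(\xi)=(1-|\xi|/\Omega)_+$ has a nonnegative Fourier transform. By Fubini's theorem, $\int b(x+\xi)\lambda(\xi)\,d\xi$ is therefore largest at $x=0$. So the integral of $b$ over any interval of length $\Omega$ is at most $2\int_{-\Omega}^\Omega b$. Now sum over the intervals $[j\Omega,(j+1)\Omega]$, $j\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reverse}]
We may assume $\gamma>0$. The first two inequalities are in Theorem \ref{chain}. Put $R_V=1-g_V$ and $R_I=\ln2-g_I$. By \eqref{FV}, $-(\ln R_V)'\ge1$, which gives the third inequality.

By \eqref{FI}, $R_I$ is log-convex, so $-(\ln R_I)'$ is at most its value $1/\ln2$ at $0$. Also $R_I(\tau)\le e^{-\tau}\tau^{-1/2}$. Recall that $\tau=s_h\ge1$. Using $H-G_\tau\ge G_\tau u\ge0$ and \eqref{u} on $[0,\tau^{-1/2}]$, we get
\[
R_I(s_I)-R_I(\tau)\ge c\gamma e^{-\tau}\tau^{-3/2}.
\]
Consequently
\begin{equation}\label{low}
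s_h-s_I\ge\ln2\cdot\ln\frac{R_I(s_I)}{R_I(\tau)}\ge c\,\frac\gamma\tau .
\end{equation}

If $s_h-s_I$ is small enough, \eqref{low} shows that $\Omega=(\tau/(4C_1\gamma))^{1/2}$ is at least $1$. For $|\omega|\le\Omega$, \eqref{u} gives $u\le\tau\omega^2/2$, and so $H\le e^{-\tau}e^{-\tau\omega^2/2}$. Use $H-G_\tau\le Hu$ on $[0,\Omega]$ and Proposition \ref{tail} beyond $\Omega$. This yields
\[
\int_0^\infty\frac{H-G_\tau}{1+\omega^2}\,d\omega
\le e^{-\tau}\int_0^\infty\Big(C_1\gamma\omega^2+\frac8{\Omega^2}\Big)e^{-\tau\omega^2/2}d\omega
\le C\gamma e^{-\tau}\tau^{-3/2}.
\]
Since $R_V(\tau)\ge ce^{-\tau}\tau^{-1/2}$, we obtain $(1-V)/R_V(\tau)\le1+C\gamma/\tau$. Together with \eqref{low}, this proves the last inequality.
\end{proof}

\section{Gaussian Approximation of Finite Products}

For a continuous convex $f$ on $[0,\infty)$ with $f(1)=0$, Csisz\'ar's $f$-divergence is
\[
C_f(E)=\int_{q>0}qf(p/q)+f'(\infty)P(q=0).
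\]
Its supremum over all pairs is $f(0)+f'(\infty)$. Define
\[
d(E,E')=\sup\{|C_f(E)-C_f(E')|:\ f(0)+f'(\infty)\le1\}.
\]
Let $\ds$ be the same supremum restricted to divergences that are symmetric in $P$ and $Q$. These include $V$, $\Delta/2$, $I/\ln2$ and $h$.

\begin{theorem}\label{product}
Let $E$ be a finite product of arbitrary pairs, with $\tau>0$, $\gamma$ and $\kappa$ as in \eqref{params}. Then
\begin{align}
\ds(E,N_\tau)&\le C\gamma(1+\tau^{-3/2}),\label{up1}\\
d(E,N_\tau)&\le C\gamma(1+\tau^{-3/2})+C|\kappa|(\tau^{-1/2}+\tau^{-1}).\label{up2}
\end{align}
If $1/A\le\tau\le A$, then, with constants depending only on $A$,
\begin{equation}\label{two}
\ds(E,N_\tau)\asymp\gamma,\qquad d(E,N_\tau)\asymp\gamma+|\kappa| .
\end{equation}
If in addition $h(E)<1$, then
\begin{equation}\label{global}
\ds(E,N_\tau)\le C_A\Big(|s_h(E^*)-s_I(E^*)|+\sum_kh(E_k)^2\Big).
\end{equation}
\end{theorem}

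The proof consists of three propositions.

\begin{proposition}\label{pup}
The bounds \eqref{up1} and \eqref{up2} hold.
\end{proposition}

\begin{proof}
Let $\Omega=(c_0\tau/\gamma)^{1/2}$, where the small absolute constant $c_0$ is chosen in Step 3. If $\Omega<1$, then $\gamma(1+\tau^{-3/2})\ge c_0$, and both bounds follow from $d\le1$. Assume $\Omega\ge1$.

\textit{Step 1: reduction.} For $y\ge0$ put
\[
L_y(P,Q)=\int(p-e^{2y}q)_+=\int\ell(\theta-y)\,dP,\qquad\ell(x)=(1-e^{-2x})_+ .
\]
Up to a multiple of $x-1$, a convex $f$ with $f(1)=0$ is a mixture of the functions $(x-e^{2y})_+$ and $(1-e^{2y}x)_+$, of total mass $f(0)+f'(\infty)$. So $C_f$ is a mixture of $L_y(P,Q)$ and $L_y(Q,P)$ with that mass. A symmetric $C_f$ is a mixture of their averages. Exchanging $P$ and $Q$ preserves $\tau$ and $\gamma$ and changes the sign of $\kappa$. It is therefore enough to prove that
\begin{equation}\label{edge}
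|L_y(E)-L_y(N_\tau)-\kappa B_\tau(y)|\le C\gamma(1+\tau^{-3/2}),
\end{equation}
for a function $B_\tau$ that depends only on $\tau$ and satisfies $|B_\tau|\le C(\tau^{-1/2}+\tau^{-1})$.

For real $\xi$ write $z=1+i\xi$ and $\Lambda=1-z^2=\xi^2-2i\xi$. If $\sigma$ is a finite signed measure on $\mathbb R$ with Fourier transform $\widehat\sigma$, then
\begin{equation}\label{inv}
\Big|\int\ell(x-y)\,d\sigma(x)\Big|\le\frac1\pi\int_{\mathbb R}\frac{|\widehat\sigma|}{|\Lambda|}\,d\xi .
\end{equation}
Indeed, for $t>0$ the transform of $e^{-tx}\ell(x)$ has modulus $2/|(t+i\xi)(2+t+i\xi)|\le2/|\Lambda|$. Apply Fourier inversion and let $t\downarrow0$.

For $N_\tau$, the characteristic function of $\theta$ under the first law is $e^{-\tau\Lambda}$. Let $\sigma_\tau$ be the signed measure with transform $-\frac13z\Lambda e^{-\tau\Lambda}$, and set $B_\tau(y)=\int\ell(x-y)\,d\sigma_\tau$. The required bound on $B_\tau$ follows from \eqref{inv}.

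\textit{Step 2: truncation.} Attach the index $k$ to the quantities belonging to $E_k$. Under $P$, $\theta$ is the sum of the independent variables $\theta_k$. By \eqref{params}, $(P_k+Q_k)(|\theta_k|>1)\le C\gamma_k$. Replacing each $\theta_k$ by $\theta_k\mathbf 1_{\{|\theta_k|\le1\}}$ therefore changes $\int\ell(\theta-y)\,dP$ by $O(\gamma)$. Let $\chi_k=1-\zeta_k$ be the characteristic function of the truncated variable. Then
\[
\zeta_k=\int_{|\theta|\le1}(e^\theta-e^{z\theta})\,d\nu_k
=\int_{|\theta|\le1}F(\theta,z)\,d\nu_k-i\xi\int_{|\theta|\le1}\sinh\theta\,d\nu_k .
\]
The last integral equals $\frac12(Q_k-P_k)(|\theta_k|>1)=O(\gamma_k)$, and $|\xi|\le|\Lambda|$. By Proposition \ref{est} and \eqref{basic}, $|\zeta_k|\le C|\Lambda|h_k$, and $Z=\sum_k\zeta_k$ satisfies
\begin{equation}\label{Z}
Z=\tau\Lambda+\tfrac13\kappa z\Lambda+O(\gamma|\Lambda||z|^2).
\end{equation}
Since $\varepsilon\le2\gamma$, we also have $\sum_k|\zeta_k|^2\le C\gamma|\Lambda|^2$.

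\textit{Step 3: a positive definite majorant.} Put
\[
b_k=\exp\big(-\tfrac12(1-|\chi_k|^2)\big)=\exp\big(-\re\zeta_k+\tfrac12|\zeta_k|^2\big),\qquad b=\prod_kb_k .
\]
The function $b$ is the characteristic function of a compound Poisson law. Both $|\chi_k|$ and $|e^{-\zeta_k}|$ are at most $b_k$, and $b_k\ge e^{-1/2}$. Replacing the factors one at a time, we get
\begin{equation}\label{tel}
\Big|\prod_k\chi_k-e^{-Z}\Big|\le b\sum_k|\zeta_k|^2\le C\gamma|\Lambda|^2b .
\end{equation}

Let $|\xi|\le\Omega$. For $|\theta|\le1/\Omega$ we have $e^\theta(1-\cos\xi\theta)\ge c\xi^2(\cosh\theta-1)$. Also $m(|\theta|>1/\Omega)\le C\gamma\Omega^2=Cc_0\tau$ by \eqref{basic}. Hence $\re Z\ge c(1-Cc_0)\tau\xi^2$, while
\[
\sum_k|\zeta_k|^2\le C\gamma\xi^2(4+\xi^2)\le5Cc_0\tau\xi^2 .
\]
Here $c$ and $C$ do not depend on $c_0$. Choosing $c_0$ small, we obtain
\begin{equation}\label{b}
|e^{-Z}|\le b\le e^{-c\tau\xi^2}\qquad(|\xi|\le\Omega).
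\end{equation}

\textit{Step 4: integration.} Let $\Theta=\prod_k\chi_k-e^{-\tau\Lambda}(1-\frac13\kappa z\Lambda)$ and $X=Z-\tau\Lambda$. For $|\xi|\le\Omega$ we have $\gamma|z|^2\le C\tau$, so \eqref{Z} and \eqref{basic} give $|X|^2\le C\tau\gamma|\Lambda|^2|z|^2$. Taylor's formula gives
\[
|e^{-Z}-e^{-\tau\Lambda}(1-X)|\le\tfrac12|X|^2\max(|e^{-Z}|,e^{-\tau\xi^2}).
\]
Combining this with \eqref{Z}--\eqref{b} and $|\Lambda|\le2|z|^2$, we find
\begin{align*}
\int_{|\xi|\le\Omega}\frac{|\Theta|}{|\Lambda|}\,d\xi
&\le C\gamma\int_{\mathbb R}(1+\xi^2)(1+\tau\xi^2+2\tau|\xi|)\,e^{-c\tau\xi^2}d\xi\\
&\le C\gamma(1+\tau^{-3/2}).
\end{align*}
For $|\xi|>\Omega$ we have $|\Lambda|\ge\xi^2$ and $|z|\le2\xi^2/\Omega$. Thus
\[
\frac{|\Theta|}{|\Lambda|}\le\frac b{\xi^2}+\Big(\frac1{\Omega^2}+\frac{|\kappa|}\Omega\,\xi^2\Big)e^{-\tau\xi^2}.
\]
By Proposition \ref{tail}, \eqref{b} and $|\kappa|/\Omega\le C\gamma$, the integral over this range is $O(\gamma\tau^{-3/2})$. Now \eqref{inv} gives \eqref{edge}.
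\end{proof}

\begin{proposition}\label{plow}
If $\tau\le A$, then for every $s\ge0$
\begin{equation}\label{lows}
\gamma+|\kappa|\le C_A\big(d(E,N_s)+\varepsilon\big),\qquad
\gamma\le C_A\big(\ds(E,N_s)+\varepsilon\big).
\end{equation}
Moreover, $\varepsilon\le C_A\,\ds(E,N_\tau)$.
\end{proposition}

\begin{proof}
In this proof constants may depend on $A$. Since $1-x\le e^{-x-x^2/2}$ on $[0,1]$,
\[
\ds(E,N_\tau)\ge h(E)-g_h(\tau)\ge e^{-\tau}(1-e^{-\varepsilon/2})\ge c\varepsilon,
\]
which is the last assertion.

To pass from divergences to transforms we compare second derivatives, as in \cite{tan1}. Let $f_h(x)=\frac12(\sqrt x-1)^2$ and $f(x)=1-x^{(1+i\omega)/2}$. Then $|f''|=(1+\omega^2)f_h''$, so $\re f+(1+\omega^2)f_h$ and $\im f+(1+\omega^2)f_h$ are convex. Their divergences are bounded by $2+\omega^2$, and the first is symmetric. Hence
\[
|H_E-G_s|\le C(1+\omega^2)\,d(E,N_s),\quad|\re H_E-G_s|\le C(1+\omega^2)\,\ds(E,N_s).
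\]
Write $\eta=d(E,N_s)+\varepsilon$ and $\eta'=\ds(E,N_s)+\varepsilon$. At $\omega=0$, \eqref{acc} gives $|e^{-s}-e^{-\tau}|\le C\eta'$, and so $|G_s-G_\tau|\le C(1+\omega^2)\eta'$. Using \eqref{acc} again and dividing by $G_\tau$, we get for each fixed $\omega$
\begin{equation}\label{uv}
e^{u-iv}-1=O_\omega(\eta),\qquad e^u\cos v-1=O_\omega(\eta').
\end{equation}

The first relation at $\omega=1$ gives $u(1)=O(\eta)$, so $\gamma=O(\eta)$ by \eqref{u}. It also gives $\sin v(1)=O(\eta)$. If $\gamma$ is below a small constant, then $|v(1)|\le1$ by \eqref{basic} and \eqref{v}, and \eqref{v} yields $\kappa=O(\eta)$. Otherwise $|\kappa|\le A\le C\gamma$. This proves the first bound in \eqref{lows}.

Since $\kappa=O(\sqrt\gamma)$, expansion of the second relation in \eqref{uv} gives
\[
u(\omega)-\tfrac1{18}\kappa^2\omega^2(1+\omega^2)^2=O_\omega(\eta'+\gamma^{3/2}).
\]
Fix $R$ with $4C_1/(1+R^2)\le c_1/2$. We use the last formula with \eqref{u}, first at $\omega=1$ and then at $\omega=R$:
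\[
c_1\gamma\le\frac{4\kappa^2}{18}+O(\eta'+\gamma^{3/2})\le\frac{4C_1\gamma}{1+R^2}+O(\eta'+\gamma^{3/2}).
\]
Hence there is $\gamma_0>0$, depending only on $A$, such that $\gamma\le C\eta'$ whenever $\gamma\le\gamma_0$.

As $\gamma\le A/2$, it remains to bound $\eta'$ away from zero when $\gamma\ge\gamma_0$. Suppose that a sequence of products has $\tau_n\le A$, $\gamma_n\ge\gamma_0$ and $\eta_n'\to0$. It is a null array. Theorem \ref{canon} and \eqref{uv} give a limit pair $E'$ with measure $m$ such that $\gamma\ge\gamma_0$ and $\re H_{E'}=G_\tau$. The even part of the probability measure $e^\tau\nu_{E'}$ is then a normal law, so its tails are $O(e^{-cx^2})$.

This measure is infinitely divisible, with L\'evy measure $m/(\cosh\theta-1)$ on $\mathbb R\setminus\{0\}$. An infinitely divisible law with such tails has zero L\'evy measure \cite[Theorem 26.1]{sato}. So $m$ is carried by $\{0,\pm\infty\}$. With $m_\pm$ its masses at $\pm\infty$, the identity $\re H_{E'}=G_\tau$ becomes
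\[
e^{(m_++m_-)\omega^2}\cos\big((m_+-m_-)\omega\big)=1\qquad\text{for all }\omega .
\]
This forces $m_+=m_-=0$. Hence $\gamma=0$, a contradiction.
\end{proof}

\begin{proposition}\label{pglobal}
If $\tau\le A$ and $h(E)<1$, then $\gamma\le C_A\big(|s_h(E^*)-s_I(E^*)|+\varepsilon\big)$.
\end{proposition}

\begin{proof}
Let $s=s_h(E^*)$, so that $e^{-s}=H_E(0)^2$. By \eqref{acc},
\[
|H_E|^2=G_{2\tau}e^{2u}+O\big(\varepsilon(1+\omega^2)^2\big),\qquad G_s=G_{2\tau}+O\big(\varepsilon(1+\omega^2)\big).
\]
Now \eqref{FI} and \eqref{u} give
\[
g_I(s)-I(E^*)=\int_0^\infty\frac{G_{2\tau}(e^{2u}-1)\,w}{1+\omega^2}\,d\omega+O(\varepsilon)\ge c_A\gamma-C\varepsilon .
\]
The left side is at most $|s-s_I(E^*)|$, because $0<g_I'\le1$.
\end{proof}

Propositions \ref{pup} and \ref{plow} give \eqref{up1}--\eqref{two}. Propositions \ref{pup} and \ref{pglobal} give \eqref{global}. This proves Theorem \ref{product}, and \eqref{tv} follows from \eqref{up1} and \eqref{diffs}.

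\section{Final Comments}

\begin{itemize}
\item[(i)] The chain \eqref{taneja} is the infinitesimal case of \eqref{main}. Let $E=(P,Q)$ be a pair of positive distributions on a finite set. Let $E_t$ be the pair of laws of independent Poisson counts with mean vectors $(tP/2,tQ/2)$ and $(tQ/2,tP/2)$. It is symmetric and infinitely divisible, with transform $\exp(-t(1-\re H_E))$. By \eqref{FD}, \eqref{FI}, \eqref{add} and $J=4(I+T)$, the last six members of \eqref{main} for $E_t$, divided by $t$, tend to the six members of \eqref{taneja} for $E$ as $t\downarrow0$.

\item[(ii)] Neither hypothesis of Theorem \ref{chain} can be removed. The symmetric pair $P=(\frac12+x,\frac12-x)$, $Q=(\frac12-x,\frac12+x)$ has $s_V\sim\pi x^2$ and $s_h\sim2x^2$ as $x\to0$. The infinitely divisible pair of Poisson laws with means $t$ and $0$ has $s_h=t/2$ and $s_V\sim t$ as $t\to\infty$.

\item[(iii)] For any infinitely divisible pair $E$, Theorem \ref{chain} applies to $E^*$. The area under the ROC curve of the likelihood ratio test for $E$ equals $(1+V(E^*))/2$. It is therefore at most $\frac12+\frac12\erf\sqrt{2s_h(E)}$. This expression was proposed as an approximation by Barrett, Abbey and Clarkson \cite{bac}. For any two Poisson processes with finite intensities it is an upper bound.

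\item[(iv)] For symmetric infinitely divisible $E$ and $t\ge0$, we have an inequality of entropy power type:
\[
s_I(E\otimes N_t)\ge s_I(E)+t .
\]
Indeed, \eqref{FD} and \eqref{FI} give $\frac d{dt}I(E\otimes N_t)=1-\frac12\Delta(E\otimes N_t)$, a case of the identity of Guo, Shamai and Verd\'u \cite{gsv}. So the derivative of $s_I(E\otimes N_t)$ is $(2-g_\Delta(s_\Delta))/(2-g_\Delta(s_I))$. By Theorem \ref{chain} this is at least $1$.

\item[(v)] Suppose that a product has $n$ factors, that their log-likelihood ratios are uniformly $O(n^{-1/2})$, and that $\tau$ is of order $1$. Then $\gamma=O(1/n)$ by \eqref{basic}. So every symmetric $f$-divergence with values in $[0,1]$ is within $O(1/n)$ of its Gaussian value, even for skewed, lattice or unequal factors. If the factors are symmetric, then $\kappa=0$, and the same rate holds for all $f$-divergences with values in $[0,1]$.

\item[(vi)] The equivalences \eqref{two} refer to the particular pair $N_\tau$. For the closest Gaussian pair one has \eqref{lows}. The term $\varepsilon$ is needed there and in \eqref{global}, since a product of Gaussian pairs is Gaussian.
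\end{itemize}

\end{document}
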